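\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}

\title{Dependency-Aware Online Caching with Costs and Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dependency-aware caching, the items form a directed acyclic graph (DAG), and a cache of capacity $k$ must always contain everything reachable from its items. Dallot, Fesharaki, Pacut and Schmid gave an $O(\log k)$-competitive randomized algorithm for unit costs and sizes, and asked about weighted caching and file caching. Without dependencies, both have ratio $\Theta(\log k)$. We show that with dependencies both are far harder. Let $\Delta$ be the ratio between the largest and the smallest fetch cost per unit of size.

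First, on some DAGs every randomized algorithm has competitive ratio $k^{\Omega(1/\log\log k)}$. This holds with unit sizes and two integer costs of at most $k$, and also with unit costs and two sizes. For every fixed $\varepsilon\in(0,1/3)$ we also prove a lower bound of $\Delta^{1/3-\varepsilon}$, provided that $\Delta$ is large and $\log k\ge(\log\Delta)^{3/\varepsilon}$. Both bounds are unconditional and hold with or without bypassing.

Second, without bypassing, every DAG admits a randomized algorithm with ratio $O(\sqrt{\Delta}\log^2k)$ for unit sizes and $O(\sqrt{\Delta}\log^3k)$ for integer sizes. This algorithm comes from a minimax argument, and we do not bound its running time.
\end{abstract}

\section{Introduction}

The randomized competitive ratio of caching has proved very stable. It is $\Theta(\log k)$ for identical pages~\cite{Fiat}, for pages with arbitrary fetch costs~\cite{BBN}, and for files with arbitrary costs and sizes~\cite{ACER}. Dallot et al.~\cite{DFPS} obtained the same ratio for identical pages with \emph{dependencies}, where caching an item obliges us to cache all its descendants in a DAG. They closed by asking what happens when dependencies are combined with costs or sizes.

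We show that the combination destroys the logarithmic ratio. Two different costs, both at most $k$, already force a ratio that is almost polynomial in $k$. Moreover, the ratio between the costs, which plays no role in classic weighted caching, must now enter the competitive ratio polynomially when $k$ is large enough.

The cause is that a cheap item can be evicted only after all its expensive ancestors. The set of evicted expensive items therefore acts as a memory that is costly to rewrite, and cheap requests can check whether this memory contains one of several given patterns. In our instances the offline algorithm writes a secret polynomial into this memory once. The adversary reveals values of the polynomial a few at a time. After each revelation it uses a probabilistic proof system to check that the memory encodes a polynomial with these values. An online algorithm has to rewrite a large part of its memory again and again.

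There is a limit to this attack. Expensive items that an algorithm has evicted in vain still free some space. A check has no effect unless it moves more volume than that, and the offline algorithm pays for this volume too. This observation leads to our upper bound.

\subsection{Motivation: Rules of Different Costs and Sizes}

Dependencies arise when a router caches forwarding rules, since a rule is safe to use only together with the overlapping rules of higher priority~\cite{CacheFlow,Tree,DFPS}. Rules need not be alike: some occupy several table entries, and some take longer to install. In such a system the differences are moderate. We therefore concentrate on bounded costs and measure how the competitive ratio grows with their spread.

\subsection{Related Work}

Bienkowski et al.~\cite{Tree} introduced caching with tree dependencies and bypassing, and Dallot et al.~\cite{DFPS} treated arbitrary DAGs. In both papers all items have the same size and fetch cost. For unit sizes, running the algorithm of~\cite{DFPS} and ignoring the costs gives the ratio $O(\Delta\log k)$. In the non-linear paging of Doron-Arad and Naor~\cite{NLP}, a set function determines which caches are feasible. For supermodular functions they obtain a polylogarithmic ratio whose dependence on the cost ratio is logarithmic. Our results exclude such a guarantee for dependencies.

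The same authors~\cite{DN} proved an $\Omega(\sqrt m)$ lower bound for randomized online set cover with $m$ sets. They hide the optimum in an exponentially large family and shrink this family at random. We follow that outline. Their construction uses exponentially many requests, which our reduction would turn into exponentially large costs. Our main task is to manage with few requests.

For this we borrow from probabilistically checkable proofs. We use decoding along lines~\cite{BF}, the low-degree test in the high-error regime~\cite{AS,HKSS}, recursive degree reduction~\cite{DFKRS,DHK}, and the removal of known values by taking quotients~\cite{DEEP,STIR}. The protocol in Section~\ref{sec:pcp} is close in spirit to the interactive oracle proof of Arnon, Chiesa and Yogev~\cite{ACY}, which also has doubly logarithmically many rounds. We use these tools without any complexity assumption.

Our upper bound passes to a known input distribution by minimax and then follows the posterior of the offline optimum. This general plan is developed by Kesselheim, Molinaro, Patton and Singla~\cite{KMPS}. Our part is the integral eviction rule and its analysis.

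\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) is a lower bound of $\Delta^{\Omega(1/\log\log\Delta)}$ for all large $\Delta$ and all $k\ge\Delta$. For $\Delta=k$ this is $k^{\Omega(1/\log\log k)}$. When $\log k\ge(\log\Delta)^{3/\varepsilon}$ for a fixed $\varepsilon\in(0,1/3)$, we improve it to $\Delta^{1/3-\varepsilon}$ (Theorem~\ref{thm:third}). Both bounds hold for randomized algorithms with unlimited running time, on DAGs with three layers. They hold for weighted caching with two costs and for unit-cost file caching with two sizes.

For the model without bypassing, we prove that algorithms with ratio $O(\sqrt\Delta\log^2k)$ for weighted caching and $O(\sqrt\Delta\log^3k)$ for file caching exist on every DAG (Theorem~\ref{thm:upper}).

Thus, without bypassing, the best exponent $a$ in a general guarantee of the form $\Delta^a\cdot\mathrm{polylog}(k)$ lies between $1/3$ and $1/2$. We do not determine it exactly.

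\section{Organization}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:alg} gives the algorithm and its analysis. Section~\ref{sec:game} reduces a simple game to caching and derives the bound $\Delta^{1/3-\varepsilon}$. Section~\ref{sec:pcp} uses the same game for the almost-polynomial bound. The lower bounds do not rely on Section~\ref{sec:alg}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

An instance consists of an integer capacity $k\ge2$ and a DAG on a finite set $\U$ of items. Each item $e$ has a positive integer size $w(e)$ and a fetch cost $c(e)>0$. The set $T(v)$ consists of $v$ and all items reachable from it, and its total size is at most $k$. A cache is feasible if its total size is at most $k$ and it contains $T(v)$ whenever it contains $v$.

The cache starts empty. Requests $\sigma_1,\sigma_2,\dots\in\U$ arrive online, and a request is served when its item is in the cache. The algorithm pays $c(e)$ for each fetch of $e$. It can move between any two feasible caches by evicting ancestors first and then fetching descendants first. With \emph{bypassing}, it may instead pay $1$ and leave the requested item outside the cache.

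A randomized algorithm is $\rho$-competitive if $\E[\ALG(\sigma)]\le\rho\cdot\OPT(\sigma)+b$ for every fixed sequence $\sigma$, where $b$ depends only on the instance. The \emph{spread} of an instance is
\[
\Delta=\frac{\max_e c(e)/w(e)}{\min_e c(e)/w(e)}.
\]
Weighted caching is the case of unit sizes, and file caching is the general case.

\subsection{Notation}

We extend $w$ and $c$ additively to sets. A set is \emph{upward closed} if it contains all ancestors of its items. If $H$ is upward closed, then so is $H\setminus T(v)$. Put $M=w(\U)-k$. The set $\U\setminus H$ is a feasible cache containing $v$ exactly when $H$ is upward closed, is disjoint from $T(v)$, and has $w(H)\ge M$.

An item is \emph{used} at time $t$ if it belongs to $T(\sigma_t)$. A \emph{gap} of $e$ is a maximal interval of times at which $e$ is not used. Logarithms are binary, and the degree of a polynomial is its total degree.

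\section{An Algorithm for Arbitrary Costs and Sizes}\label{sec:alg}

\subsection{The Randomized Algorithm \textsf{PosteriorEviction}}

Scale the costs so that $w(e)\le c(e)\le\Delta w(e)$. Let $L=\lfloor\log 2k\rfloor+1$. Let $\beta=2$ for unit sizes and $\beta=2L$ otherwise, and put $\theta=1/(2\beta)$ and $\eta=1/(4k)$.

For now, suppose that $\sigma$ has length $n$ and is drawn from a known distribution. We remove this assumption in Theorem~\ref{thm:upper}. Fix an optimal schedule for each sequence. Let $O_t$ be the set of items outside its cache when $\sigma_t$ is served, and let
\[
p_t(e)=\Pr[e\in O_t\mid\sigma_1,\dots,\sigma_t].
\]

The algorithm evicts an item as soon as this probability reaches $\theta$. These items form the sets
\[
A_0=\U,\qquad A_t=(A_{t-1}\setminus T(\sigma_t))\cup\{e:p_t(e)\ge\theta\}.
\]
The value $p_t$ does not decrease when we pass to an ancestor, and it vanishes on $T(\sigma_t)$. Hence $A_t$ is upward closed and disjoint from $T(\sigma_t)$. Since $\sum_e w(e)(1-p_t(e))\le k$, we also have $w(\U\setminus A_t)\le2k$.

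The space still missing is $D_t=M-w(A_t)$. When $D_t>0$, we define a distribution $\pi_t$ over sets that supply it. Sample $O_t$ conditioned on $\sigma_1,\dots,\sigma_t$. List $O_t\setminus A_t$ with ancestors first, and let $P$ be the shortest prefix with $w(P)\ge D_t$. Then $A_t\cup P$ is upward closed.

There are at most $2k$ items outside $A_t$. So with probability at least $1/2$, the set $P$ has no item with $p_t(e)<\eta$. Condition on this event, and then on the most likely value $i_t$ of $\lfloor\log w(P)\rfloor$. We call $i_t$ the \emph{scale} of time $t$. There are at most $L$ values to choose from, and only one for unit sizes. The resulting law of $P$ is $\pi_t$. Its marginals $r_t(e)=\Pr_{\pi_t}[e\in P]$ satisfy
\begin{equation}\label{eq:marg}
r_t(e)\le\min\{\beta p_t(e),1/2\},\qquad r_t(e)=0\ \text{ if } e\in A_t\text{ or }p_t(e)<\eta.
\end{equation}

The algorithm maintains the set $H_t$ of uncached items, with $H_0=\U$. On request $\sigma_t$ it acts as follows.
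\begin{enumerate}
\item Put $H'_t=(H_{t-1}\setminus T(\sigma_t))\cup A_t$.
\item If $w(H'_t)\ge M$, put $H_t=H'_t$.
\item Otherwise \emph{draw} $P\sim\pi_t$ with fresh randomness and put $H_t=H'_t\cup P$.
\end{enumerate}
The cache $\U\setminus H_t$ is feasible and contains $\sigma_t$. An item is fetched only when it is used, so it is evicted at most once in each gap.

\subsection{Proof of Competitiveness}

For a gap $g$ of an item $e$, put $c_g=c(e)$ and $p_g=\max_{t\in g}p_t(e)$. We compare both the algorithm and the optimum with
\[
\Phi=\sum_{g:\,p_g\ge\eta}c_g\,p_g.
\]

\subsubsection{Upper Bound for the Draws}

\begin{lemma}\label{lem:draws}
Fix $\sigma$ and a scale $i$. The expected total fetch cost of the items evicted by draws of scale $i$ is at most $34\beta\sqrt\Delta\,\Phi$.
\end{lemma}

\begin{proof}
Once $\sigma$ is fixed, $p_t,A_t,D_t$ and $\pi_t$ are deterministic. All times in this proof have scale $i$. Let $a_t$ be the probability of a draw at time $t$, and let $d_t(e)$ be the probability that there is a draw at time $t$ with $e\in P\setminus H'_t$. Then $d_t(e)\le a_tr_t(e)$.

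A draw happens only if $w(H'_t\setminus A_t)<D_t$. By~\eqref{eq:marg}, the expected size of $P\cap H'_t$ is then at most $D_t/2$. Since $w(P)\ge\max\{D_t,2^i\}$, we get
\begin{equation}\label{eq:gain}
\sum_e w(e)d_t(e)\ge a_t2^{i-1}.
\end{equation}

For $e\notin A_t\cup T(\sigma_t)$, let $y_t(e)$ be the sum of $d_{t'}(e)$ over the times $t'<t$ in the current gap of $e$. For other items put $y_t(e)=0$. We claim that
\begin{equation}\label{eq:stock}
\sum_e w(e)y_t(e)\le2^{i+2}.
\end{equation}
The left side is the expected size of the set of items outside $A_t$ that a draw of scale $i$ evicted earlier in their current gap. In any run where this set is nonempty, let $t'<t$ be the time of the last draw of scale $i$, and let $P$ be the set drawn. All these items lie in $H_{t'}$. None lies in $A_{t'}$, since it would then still lie in $A_t$. Their size is thus at most $w(H_{t'}\setminus A_{t'})<D_{t'}+w(P)\le2w(P)<2^{i+2}$. This proves~\eqref{eq:stock}.

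For a parameter $\lambda>0$, call $(t,e)$ \emph{saturated} if $y_t(e)>\lambda r_t(e)$. By~\eqref{eq:stock} and~\eqref{eq:gain},
\begin{equation}\label{eq:sat}
\sum_{e:\,(t,e)\text{ saturated}}w(e)d_t(e)\le\frac{a_t2^{i+2}}{\lambda}\le\frac8\lambda\sum_e w(e)d_t(e).
\end{equation}

Now fix a gap $g$ of $e$, and consider its unsaturated times with $d_t(e)>0$. If there are any, then $p_g\ge\eta$ by~\eqref{eq:marg}. If $t$ is the last of them, their values $d_{t'}(e)$ add up to at most $y_t(e)+d_t(e)\le(\lambda+1)r_t(e)\le(\lambda+1)\beta p_g$. Therefore
\begin{equation}\label{eq:unsat}
\sum_{(t,e)\text{ unsaturated}}c(e)d_t(e)\le(\lambda+1)\beta\Phi.
\end{equation}

We apply~\eqref{eq:sat} and~\eqref{eq:unsat} twice. Let $Y=\sum_{t,e}w(e)d_t(e)$. With $\lambda=16$ and $w\le c$, they give $Y\le Y/2+17\beta\Phi$, so $Y\le34\beta\Phi$. With $\lambda=16\sqrt\Delta$ and $c\le\Delta w$, they give
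\[
\sum_{t,e}c(e)d_t(e)\le\frac{8\Delta Y}{\lambda}+(\lambda+1)\beta\Phi\le34\beta\sqrt\Delta\,\Phi.\qedhere
\]
\end{proof}

\subsubsection{A Lower Bound for the Offline Algorithm}

\begin{lemma}\label{lem:doob}
Let $V=\E[\OPT(\sigma)]+c(\U)$. For every $z>0$ we have $\E\big[\sum_{g:\,p_g\ge z}c_g\big]\le V/z$. Moreover, $\E[\Phi]\le(1+\ln4k)V$.
\end{lemma}

\begin{proof}
Let $J_{e,s}$ indicate that a gap of $e$ starts at time $s$ and that $e\in O_t$ for some $t$ in this gap. Unless the gap lasts until the end, the optimum fetches $e$ during it or at the next use. Hence $\sum_{e,s}c(e)\E[J_{e,s}]\le V$.

The requests $\sigma_1,\dots,\sigma_t$ determine whether $t$ lies in a gap of $e$ starting at $s$. If it does, then $p_t(e)\le\E[J_{e,s}\mid\sigma_1,\dots,\sigma_t]$. The right side is a nonnegative martingale in $t$. By Doob's maximal inequality, it reaches $z$ with probability at most $\E[J_{e,s}]/z$. Summing gives the first claim. The second follows from $\E[\Phi]\le\int_0^1V/\max\{z,\eta\}\,dz$.
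\end{proof}

\subsubsection{Bounding the Competitive Ratio}

\begin{theorem}\label{thm:upper}
Without bypassing, every instance of spread $\Delta$ admits a randomized online algorithm that is $O(\sqrt\Delta\log^3k)$-competitive. For unit sizes the ratio is $O(\sqrt\Delta\log^2k)$. No bound on the running time is claimed.
\end{theorem}

\begin{proof}
Each fetch by \textsf{PosteriorEviction} is the first fetch of an item, or follows a gap with $p_g\ge\theta$, or follows an eviction by a draw. By Lemmas~\ref{lem:draws} and~\ref{lem:doob}, the expected cost is at most $\rho V$, where
\[
\rho=1+2\beta+34L\beta\sqrt\Delta\,(1+\ln4k).
\]
This has the claimed order.

Fix $n$ and consider the finite zero-sum game in which one side picks a deterministic online rule for choosing caches, the other picks $\sigma\in\U^n$, and the payoff is $\ALG(\sigma)-\rho\,\OPT(\sigma)$. Every distribution over $\sigma$ has a response with expected payoff at most $\rho\,c(\U)$. By the minimax theorem, one randomized algorithm achieves this bound for all $\sigma\in\U^n$. It also does so for shorter sequences, since repeating the last request does not change $\OPT$.

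Finally, a randomized online algorithm is described by the probability of each finite sequence of caches on each finite request sequence, subject to linear consistency conditions. These are countably many numbers in $[0,1]$. By a diagonal argument they all converge along some subsequence of $n\to\infty$. The limit is an online algorithm with the same guarantee on every sequence.
\end{proof}

\section{A Lower Bound Polynomial in the Spread}\label{sec:game}

\subsection{The Token Game}

The game has a finite set of \emph{tokens} with positive integer weights. A \emph{term} is a nonempty set of tokens. All tokens are initially closed, and a player receives commands of two kinds.
\begin{itemize}
\item The command $\mathsf{close}(Z)$ closes all tokens in the set $Z$.
\item The command $\mathsf{test}(\mathcal Q)$ names a nonempty family of terms. The player may open any tokens, paying their weights. Afterwards, all tokens of some term in $\mathcal Q$ must be open.
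\end{itemize}

\begin{definition}
For positive integers $\rho,S,N$, a \emph{$(\rho,S,N)$-scenario} is a random sequence of at most $N$ commands, the last of which closes all tokens, such that:
\begin{itemize}
\item every outcome can be served offline at cost at most $S$;
\item every deterministic online player pays at least $\rho S$ with probability at least $1/2$.
\end{itemize}
\end{definition}

Call a caching instance \emph{$\rho$-hard} if no randomized algorithm is better than $\rho$-competitive on it, with or without bypassing.

\begin{lemma}\label{lem:red}
Suppose that a $(\rho,S,N)$-scenario has tokens of total weight $\mu$ and takes its terms from a family $\mathcal B$. For every $k>N(\mu+\rho S|\mathcal B|)$ there are two $(\rho/8)$-hard instances of capacity $k$ on DAGs with three layers. One has unit sizes and costs in $\{1,\rho N\}$. The other has unit costs and sizes in $\{1,\rho N\}$.
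\end{lemma}

\begin{proof}
We use items of size $1$ called \emph{locks} and groups of items called \emph{blocks}.
\begin{itemize}
\item In the first instance, a lock costs $\rho N$, and a block has $\rho S$ items of size and cost $1$. Put $\kappa=1$ and $\gamma=\rho N$.
\item In the second, a lock costs $1$, and a block has $S$ items of size $\rho N$ and cost $1$. Put $\kappa=\gamma=N$.
\end{itemize}
In both instances, $\kappa$ locks cost $\gamma$, and a block has size $\kappa\rho S$ and cost $\gamma S/N\ge1$.

Create a block for each term of $\mathcal B$, and one \emph{spare} block. A token of weight $x$ gets $\kappa x$ locks, each of which depends on the blocks of all terms containing the token. Add padding items until the locks, the term blocks and the padding have total size $k-1$. Finally, create an item for each possible command. Padding and command items have size and cost $1$.

Every command item depends on the padding. The item for $\mathsf{close}(Z)$ also depends on the locks of the tokens in $Z$. The item for $\mathsf{test}(\mathcal Q)$ also depends on the spare block and on the blocks of all terms in $\mathcal B\setminus\mathcal Q$. The request sequence consists of the command items of many independent repetitions of the scenario.

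\emph{Offline cost.} Follow the offline player. Keep in the cache the current command item, the padding, the locks of all closed tokens, and all term blocks. During a test, replace the block of one fully open term in $\mathcal Q$ by the spare block. This cache is feasible. Each opening of a token causes one later fetch of its locks. After the initial loading, each command requires its own item and at most two blocks. A repetition therefore costs at most $\gamma S+N\cdot3\gamma S/N=4\gamma S$.

\emph{Online cost.} Fix a deterministic algorithm and the history before a repetition. When $\mathsf{test}(\mathcal Q)$ is served, the cache holds the command item and the spare block. So items of total size at least $\kappa\rho S$ are missing among the locks and the blocks of $\mathcal Q$.

If $\kappa\rho S$ locks are missing, the algorithm pays at least $\gamma\rho S$ to fetch them by the end of the repetition. Otherwise, an item in the block of some term of $\mathcal Q$ is missing, and hence so are all locks of all tokens of this term.

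Define a player who, at each test, opens every closed token whose locks are all missing. This player passes the tests as long as the first case has not occurred, and afterwards it may play in any valid way. Whenever it opens a token under this rule, the algorithm fetches all locks of the token by the time the token is next closed. Thus the algorithm pays at least $\gamma$ times the minimum of $\rho S$ and the player's cost. In expectation this is at least $\gamma\rho S/2$ per repetition. Averaging over the coins of a randomized algorithm and letting the number of repetitions grow gives the ratio $\rho/8$.

With bypassing, issue each request $\gamma\rho S$ times in a row. An algorithm that bypasses all copies of some request pays $\gamma\rho S$ in that repetition. Otherwise the argument applies to its cache when it first serves a copy.
\end{proof}

\subsection{A Scenario from Reed--Muller Codes}

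\begin{theorem}\label{thm:third}
Fix $\varepsilon\in(0,1/3)$. For all sufficiently large $\Delta$ and all $k$ with $\log k\ge(\log\Delta)^{3/\varepsilon}$, there are $\Delta^{1/3-\varepsilon}$-hard instances of capacity $k$ and spread at most $\Delta$, of both kinds in Lemma~\ref{lem:red}.
\end{theorem}

\begin{proof}
Take a prime $p$ between $(\log\Delta)^{1/\varepsilon}$ and $2(\log\Delta)^{1/\varepsilon}$. Put $m=\lfloor\frac13\log_p\Delta\rfloor$ and $S=p^m$. Then $2\le m\le p^\varepsilon$ and $\Delta^{1/3}/p\le S\le\Delta^{1/3}$. The polynomials of degree at most $p-2$ on $\F_p^m$ form a space of dimension
\[
n=\binom{m+p-2}{m},\qquad S^{1-\varepsilon}\le(p/m)^m\le n\le S.
\]
Fix points $a_1,\dots,a_n$ at which the values of such a polynomial can be prescribed freely. Choose $\Sigma=\F_p^r$ with $\Delta^p\le|\Sigma|<p\Delta^p$. Let $f:\F_p^m\to\Sigma$ have $r$ independent uniformly random coordinates from this space. The values $f(a_i)$ are independent and uniform. The values of $f$ on any line sum to zero, because $\sum_{t\in\F_p}t^j=0$ for $0\le j\le p-2$.

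The tokens are the pairs $(x,v)\in\F_p^m\times\Sigma$, each of weight $1$. There are $n$ stages. Stage $i$ has one test for each line $\ell$ through $a_i$. Its terms are the sets
\[
\{(x,v_x):x\in\ell\setminus\{a_i\}\}\qquad\text{with}\qquad\sum_xv_x=-f(a_i).
\]
A final command closes all tokens. Each stage has between $S/p$ and $S-1$ tests, so there are at most $N=S^2$ commands. The offline player opens the $S$ tokens $(x,f(x))$.

Put $\rho=\lfloor n/p\rfloor$ and fix an online player. Call stage $i$ \emph{lucky} if fewer than $\rho S$ tokens are open at its start and the values of some $p-1$ of them sum to $-f(a_i)$. These tokens are independent of $f(a_i)$, so a stage is lucky with probability at most $(\rho S)^{p-1}/|\Sigma|\le1/\Delta$. With probability at least $1/2$, no stage is lucky.

In that case, unless the player has already paid $\rho S$, each test needs a token on its punctured line that is opened during the current stage. The punctured lines of a stage are disjoint. The player therefore pays at least $nS/p\ge\rho S$, and we have a $(\rho,S,N)$-scenario.

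Apply Lemma~\ref{lem:red}. The spread is $\rho N\le S^3\le\Delta$. Since $p$ is polylogarithmic in $\Delta$, we have $\rho/8\ge\Delta^{(1-\varepsilon)/3}/(16p^2)\ge\Delta^{1/3-\varepsilon}$. There are at most $\Delta^{p+1}$ tokens and $\Delta^{p^2-1}$ terms. Thus any $k\ge\Delta^{p^2+2}$ suffices, and $(p^2+2)\log\Delta\le(\log\Delta)^{3/\varepsilon}$.
\end{proof}

\section{An Almost-Polynomial Lower Bound}\label{sec:pcp}

The cache in Theorem~\ref{thm:third} is large because each term has many tokens, so there are many terms. We now shorten the terms to $O(\log\log n)$ tokens for $n$ stages. The player must write auxiliary polynomials of smaller and smaller degree on lighter and lighter tokens, and a test reads only a few values of each.

\subsection{Low-Degree Testing for Lists}

We use the following result.

\begin{theorem}[{\cite[Theorem 1.5]{HKSS}}]\label{thm:ldt}
There is a constant $\tau>0$ with the following property. Let $f:\F_q^m\to\F_q$, and let $\xi>(d/q)^\tau$. Assign to each line $\ell$ a polynomial $h_\ell$ on $\ell$ of degree at most $d$. If $f(y)=h_\ell(y)$ for at least a $2\xi$ fraction of the pairs $(\ell,y)$ with $y\in\ell$, then some polynomial of degree at most $d$ equals $f$ on at least a $\xi$ fraction of $\F_q^m$.
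\end{theorem}

An online player can afford many values at each point, so we need a version for lists. It follows by a standard argument (compare~\cite{AS}).

Let $B$ be a large integer and $\epsilon=B^{-3}$. Let $\F=\F_q$ for a prime $q\in[B^C,2B^C]$, where $C$ is a sufficiently large absolute constant. A \emph{list assignment} on $\F^m$ is a set $\Lambda\subseteq\F^m\times\F$ with at most $B$ values at each point. A function $Q$ \emph{agrees} with $\Lambda$ at $y$ if $(y,Q(y))\in\Lambda$.

\begin{lemma}\label{lem:list}
Let $\Lambda$ be a list assignment on $\F^m$.
\begin{enumerate}
\item[(a)] If $\xi\ge B^{-11}$, then at most $2B/\xi$ polynomials of degree at most $2B$ agree with $\Lambda$ on at least a $\xi$ fraction of the points.
\item[(b)] Let $m=4$ and $1\le d\le B$. There is a set $\mathcal L$ of at most $2B^{12}$ polynomials of degree at most $d$ for which at most an $\epsilon^2$ fraction of the lines are bad. Here a line is \emph{bad} if some polynomial on it of degree at most $d$ agrees with $\Lambda$ at $\epsilon q/2$ or more points and is not the restriction of a member of $\mathcal L$.
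\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose there are $J\ge1$ such polynomials, with average agreement $\bar\xi\ge\xi$. Two of them coincide on at most a $2B/q$ fraction of the points. Apply Cauchy--Schwarz to the numbers of polynomials through the entries of $\Lambda$. This gives
\[
(J\bar\xi)^2\le B\,(J\bar\xi+2BJ^2/q)\le BJ\bar\xi+(J\bar\xi)^2/2,
\]
so $J\le2B/\xi$.

(b) Let $\mathcal L$ consist of the polynomials of degree at most $d$ with agreement at least $B^{-11}$. Part (a) bounds its size. Delete from $\Lambda$ all entries lying on members of $\mathcal L$, and call the rest $\Lambda'$. The polynomial witnessing that a line is bad loses at most $d|\mathcal L|\le\epsilon q/4$ agreements.

Suppose that more than an $\epsilon^2$ fraction of the lines are bad. Split $\Lambda'$ into $B$ partial functions. One of them matches the witnesses on at least an $\epsilon^3/(4B)=B^{-10}/4$ fraction of all incident pairs. Extend it by the function $y\mapsto y_1^{d+1}$ where it is undefined. By Theorem~\ref{thm:ldt}, some $Q$ of degree at most $d$ equals the extension on at least a $B^{-10}/8$ fraction of the points. It equals $y_1^{d+1}$ on at most a $(d+1)/q$ fraction. So $Q$ agrees with $\Lambda'$ on at least a $B^{-11}$ fraction. Then $Q\in\mathcal L$, and all its entries were deleted, a contradiction.
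\end{proof}

\subsection{The Scenario}

Let $n$ be large. Put $d_1=7n$ and $d_{j+1}=\lfloor d_j^{2/3}\rfloor$. Let $u$ be the first index with $d_u\le2^{36}$, so that $2\le u=O(\log\log n)$. Take $B=d_1^2$, with $\epsilon$ and $\F$ as above. Define
\[
Z(s)=\prod_{i=1}^7(s-i),\qquad X=(\F\setminus\{1,\dots,7\})\times\F.
\]
For $\alpha\in\F^7$, let $I_\alpha(s)$ be the polynomial of degree at most $6$ with $I_\alpha(i)=\alpha_i$.

For $1\le j<u$, let $\delta_j=\lfloor\sqrt{d_j}\rfloor+1$ and $\phi_j(s,t)=(s,s^{\delta_j},t,t^{\delta_j})$. Writing exponents in base $\delta_j$ turns a bivariate polynomial $g$ of degree at most $d_j$ into a four-variate polynomial $P$ of degree at most $4\sqrt{d_j}$ with $P\circ\phi_j=g$. We call $P$ the \emph{encoding} of $g$.

\paragraph{The tree.}
The scenario is a depth-first traversal of a tree with leaves at depth $u+1$. The root has $n$ children, and every other internal node has $K=Bq^4$ children. Let $n_j$ be the number of nodes at depth $j$. Each node makes its random choices independently when it is entered. We describe them along a path $\nu_0,\dots,\nu_{u+1}$ from the root to a leaf.

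The root chooses a uniformly random univariate polynomial $P_0$ of degree less than $7n$. If $\nu_1$ is its $b$-th child, put
\[
M_0(s,t)=s+7(b-1),\qquad\alpha_0=\big(P_0(i+7(b-1))\big)_{i=1}^7.
\]
The vectors $\alpha_0$ of the $n$ children are independent and uniform.

For $j=1,\dots,u$, the node $\nu_j$ carries the polynomial
\begin{equation}\label{eq:quot}
g_j(s,t)=\frac{P_{j-1}(M_{j-1}(s,t))-I_{\alpha_{j-1}}(s)}{Z(s)}
\end{equation}
and, if $j<u$, its encoding $P_j$. The child $\nu_{j+1}$ chooses independent uniform points $x_{j,1},\dots,x_{j,7}\in X$ and puts $\alpha_j=(g_j(x_{j,i}))_{i=1}^7$. If $j<u$, it also chooses independent uniform $y_j,y'_j\in\F^4$ and puts
\[
M_j(s,t)=\gamma_j(s)+Z(s)(y_j+ty'_j).
\]
Here $\gamma_j:\F\to\F^4$ is the curve of degree at most $6$ with $\gamma_j(i)=\phi_j(x_{j,i})$.

These definitions are valid. The numerator in~\eqref{eq:quot} vanishes identically at $s=1,\dots,7$, so $g_j$ is a polynomial. We have $\deg g_1\le d_1$. Since $M_j$ has degree at most $8$, we also have $\deg g_{j+1}\le32\sqrt{d_j}\le d_{j+1}$ for $j<u$.

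\paragraph{The tokens.}
A \emph{table} has a set of points, a set of values, and one token for each pair of a point and a value. We use the following $2u$ tables. All nodes at depth $j$ share the tables of level $j$.
\begin{center}
\begin{tabular}{llll}
level & intended content & points & values\\\hline
$0$ & $P_0$ & $\F$ & $\F$\\
$1\le j<u$ & $P_j$ & $\F^4$ & $\F$\\
$2\le j\le u$ & $\alpha_{j-1}$ & one point & $\F^7$\\
$u$ & $g_u$ & one point & bivariate polynomials of degree $\le d_u$
\end{tabular}
\end{center}
Let $W=n_uq^4$. In a table of level $j$ with $m$ points, each token has the integer weight $W/(n_jm)$.

\paragraph{The commands.}
On leaving a node at depth $j\in\{1,\dots,u\}$, we close all tokens of level $j$. On leaving the root, we close all tokens. At each leaf we issue one test.

This test has a term for every choice of $\omega_1,\dots,\omega_{u-1}\in\F^7$ and of a bivariate polynomial $h$ of degree at most $d_u$. Put $\omega_0=\alpha_0$ and $\omega_u=(h(x_{u,i}))_{i=1}^7$. The term contains the token $\omega_j$ in the table for $\alpha_j$, for $1\le j<u$, and the token $h$ in the table for $g_u$. For $1\le j\le u$ and $1\le i\le7$, writing $x_{j,i}=(s,t)$, it also contains the token
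\begin{equation}\label{eq:term}
\big(M_{j-1}(s,t),\ I_{\omega_{j-1}}(s)+Z(s)\,\omega_{j,i}\big)
\end{equation}
in the table for $P_{j-1}$. A term has at most $8u$ tokens, and all terms of a test read the same points. The test depends on $P_0$ only through $\alpha_0$.

\paragraph{Offline cost.}
During the visit of each node at depth $j\le u$, the offline player opens the intended contents of the tables of level $j$. This costs $W$ per table over the whole traversal, for a total of $S=2uW$. By~\eqref{eq:quot}, the term with $\omega_j=\alpha_j$ and $h=g_u$ is open at every leaf.

\subsection{A Lower Bound for Any Online Player}

Put $\rho=\lfloor\sqrt n\rfloor$ and $R=2u\rho$, so that $\rho S=RW$. Fix a deterministic online player. Modify it to stop opening tokens for good as soon as its cost would reach $RW$. The modified player may fail tests, but it never pays more than $RW$.

Pick a uniformly random leaf, independently of the game, and let $\nu_0,\dots,\nu_{u+1}$ be its path. The \emph{snapshot} of a table of level $j$ consists of its tokens that are open just before $\nu_{j+1}$ is entered, except that we discard every point with more than $B$ open values. Let $\Lambda_j$ be the snapshot of the table for $P_j$. It is a list assignment.

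The first lemma says that the player cannot afford to adapt to the points that are read.

\begin{lemma}\label{lem:commit}
With probability $1-o(1)$ as $n\to\infty$, all tokens that are open at the points read by the chosen test, after the player responds to it, belong to the snapshots.
\end{lemma}

\begin{proof}
The node $\nu_j$ is uniform among the nodes at depth $j$. So the expected weight opened during its visit is at most $RW/n_j$.

Fix a table of level $j$ with $m$ points. Its tokens that are open just before $\nu_{j+1}$ were all opened during the visit of $\nu_j$. Their expected number is at most $Rm$, so the expected fraction of discarded points is at most $R/B$. Given the path and the history before $\nu_{j+1}$, each point read in this table is uniform on at least half of its points. This is clear for one-point tables and for level $0$. For $M_j(s,t)$ with $j\ge1$ it holds because $y_j$ is uniform and $Z(s)\ne0$. Each point read is thus discarded with probability at most $2R/B$.

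It remains to consider tokens opened after the snapshot. For $j\ge1$, the expected number of tokens of the table opened during the visit of $\nu_{j+1}$ is at most $Rm/K\le R/B$.

For $j=0$, the expected number opened during the visit of $\nu_1$ is at most $Rq/n$. The points read are chosen at $\nu_2$, so each of them meets such a token opened before $\nu_2$ with probability at most $2R/n$. The expected number opened during the visit of $\nu_2$ is at most $Rq/(nK)\le R/n$.

A union bound gives failure probability $O(uR/n)=O(u^2/\sqrt n)=o(1)$.
\end{proof}

\begin{lemma}\label{lem:sound}
With probability $1-o(1)$, no term of the chosen test is contained in the snapshots.
\end{lemma}

\begin{proof}
Condition on the path. We follow the values that the snapshots allow for $g_1,g_2,\dots$ in turn. Put $\Omega_0=\{\alpha_0\}$. For $1\le j\le u$ and $x=(s,t)\in X$, let
\[
\Gamma_j(x)=\big\{v\in\F:\ (M_{j-1}(x),\,I_\omega(s)+Z(s)v)\in\Lambda_{j-1}\text{ for some }\omega\in\Omega_{j-1}\big\}.
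\]
For $1\le j<u$, let $\Omega_j$ consist of the vectors $\omega$ in the snapshot of the table for $\alpha_j$ such that $\omega_i\in\Gamma_j(x_{j,i})$ for all $i$. Then $|\Omega_j|\le B$. Both $\Gamma_j$ and the snapshots of level $j$ are determined before $\nu_{j+1}$ makes its random choices.

Suppose a term lies in the snapshots. By~\eqref{eq:term} and induction on $j$, it has $\omega_j\in\Omega_j$ for all $j<u$, and
\begin{equation}\label{eq:last}
h(x_{u,i})\in\Gamma_u(x_{u,i})\qquad\text{for }i=1,\dots,7.
\end{equation}

Call $\Gamma_j$ \emph{far} if every bivariate polynomial $g$ of degree at most $d_j^2$ satisfies $g(x)\in\Gamma_j(x)$ for at most $B\epsilon q^2=q^2/B^2$ points $x\in X$. In that case, a fixed such $g$ satisfies this at all seven points $x_{j,i}$ with probability at most $(2/B^2)^7$. We show that all $\Gamma_j$ are far with high probability.

\emph{The first level.} Suppose that $g$ shows $\Gamma_1$ not to be far. For some fixed $t$, the univariate polynomial $I_{\alpha_0}(s)+Z(s)g(s,t)$, shifted by $7(b-1)$, agrees with $\Lambda_0$ at more than $\epsilon q$ points. It has degree at most $2B$ and takes the values $\alpha_0$ at $7b-6,\dots,7b$. By Lemma~\ref{lem:list}(a), at most $2B^4$ polynomials of this degree have such agreement with $\Lambda_0$. The vector $\alpha_0$ is uniform and independent of the earlier commands, and hence of $\Lambda_0$. So $\Gamma_1$ is far except with probability $2B^4/q^7$.

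\emph{From level $j$ to level $j+1$.} Let $j<u$, and condition on a history before $\nu_{j+1}$ in which $\Gamma_j$ is far. Apply Lemma~\ref{lem:list}(b) to $\Lambda_j$ with $d=d_{j+1}^2$ to obtain $\mathcal L$. We claim that, except with probability $O(B^{-2})$, both of the following hold.
\begin{enumerate}
\item[(i)] No $Q\in\mathcal L$ satisfies $Q(\phi_j(x_{j,i}))\in\Gamma_j(x_{j,i})$ for all $i$.
\item[(ii)] We have $y'_j\ne0$, and the line $t\mapsto M_j(s,t)$ is bad for at most $\epsilon q/4$ values $s\notin\{1,\dots,7\}$.
\end{enumerate}
For (i), the degree of $Q\circ\phi_j$ is at most $\delta_jd_{j+1}^2\le d_j^2$. So (i) fails with probability at most $2B^{12}(2/B^2)^7$. For (ii), given $y'_j\ne0$, each of these lines is uniformly random. By Markov's inequality, (ii) fails with probability at most $q^{-4}+4\epsilon$.

Assume (i) and (ii). Take $g$ of degree at most $d$ and $\omega\in\Omega_j$, and put $G=I_\omega+Zg$. We claim that $(M_j(x),G(x))\in\Lambda_j$ for at most $\epsilon q^2$ points $x\in X$.

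Otherwise, at least $\epsilon q/2$ values of $s$ have at least $\epsilon q/2$ such points $(s,t)$. By (ii), at least $\epsilon q/4$ of these values give lines that are not bad. For each of them, $G(s,\cdot)$ has degree at most $d$, so it equals $Q(M_j(s,\cdot))$ for some $Q\in\mathcal L$. A single $Q$ serves at least $\epsilon q/(8B^{12})>8B$ values of $s$. The polynomial $G-Q\circ M_j$ has degree at most $8B$ in $s$, so it is zero. Substituting $s=i$ gives $Q(\phi_j(x_{j,i}))=\omega_i\in\Gamma_j(x_{j,i})$ for all $i$. This contradicts (i).

Summing the claim over the at most $B$ vectors of $\Omega_j$ shows that $\Gamma_{j+1}$ is far.

\emph{The last level.} The snapshot of the table for $g_u$ has at most $B$ polynomials. If $\Gamma_u$ is far, then one of them satisfies~\eqref{eq:last} with probability at most $B(2/B^2)^7$. All failure probabilities add up to $O(u/B^2)=o(1)$.
\end{proof}

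\subsection{Bounding the Ratio}

\begin{theorem}\label{thm:main}
There is a constant $a>0$ such that, for all sufficiently large $\Delta$ and all $k\ge\Delta$, there are $\Delta^{a/\log\log\Delta}$-hard instances of capacity $k$ and spread at most $\Delta$, of both kinds in Lemma~\ref{lem:red}. In particular, the worst-case randomized competitive ratio is $k^{\Omega(1/\log\log k)}$ for unit sizes and two integer costs of at most $k$, and for unit costs and two sizes.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:commit} and~\ref{lem:sound}, the modified player passes the chosen test with probability $o(1)$, uniformly over all players. Whenever the original player pays less than $RW=\rho S$, the modified player passes every test. So for large $n$, every online player pays at least $\rho S$ with probability at least $1/2$. We have a $(\rho,S,N)$-scenario, where $N$ is the number of nodes of the tree.

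Each table has $q^{O(1)}$ tokens, since $d_u$ is bounded by a constant. Each term has at most $8u$ tokens. Hence $N$, $S$, the total token weight $\mu$ and the number $|\mathcal B|$ of terms are all $q^{O(u)}$. As $q=n^{O(1)}$, there is a constant $C'\ge1$ with
\[
\rho N\le N(\mu+\rho S|\mathcal B|)<n^{C'\log\log n}.
\]
Choose $n=\lfloor\Delta^{1/(C'\log\log\Delta)}\rfloor$. The right side is then at most $\Delta\le k$. Lemma~\ref{lem:red} gives instances of spread at most $\Delta$ that are $(\lfloor\sqrt n\rfloor/8)$-hard. For the last statement, take $\Delta=k$.
\end{proof}

\section{Conclusions and Future Directions}

Dependencies alone, and costs and sizes alone, leave the randomized ratio of caching logarithmic. Together they can make it almost polynomial in $k$, even when all costs are integers of at most $k$.

Three questions remain open. The first is the exact exponent of $\Delta$ between $1/3$ and $1/2$. The second is whether costs bounded by $k$ force a ratio of $k^{\Omega(1)}$; we lose the factor $\log\log k$ in the exponent because our scenario has that many levels. The third is which guarantees are possible in polynomial time, in particular on the DAGs that arise from real rule sets.

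\end{document}
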